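\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\title{\sc Independent Component Analysis\\ under Pervasive Hidden Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Component Analysis (ICA) identifies a mixing matrix from the mutual independence of the sources. That independence is lost when the sources respond to a common unobserved cause. We consider $k$ sources that are independent only conditionally on $r$ hidden factors with unspecified distribution. The factors may tilt the source densities exponentially, act as random clocks, or select one of finitely many regimes. They may thus change means, variances and shapes, and no symmetry is assumed. We require analyticity and a pervasiveness condition: every combination of the factors acts nonlinearly on at least $9r+2$ sources lying outside an explicit exponential-polynomial class. Under these conditions we prove that the mixing matrix is identified, among representations with at most $r$ factors, if and only if no two sources are conditionally Gaussian with proportional variances. This is the criterion that would apply if the factors were observed. No labels or temporal structure are used, and $r$ may be proportional to $k$. For known $r$ and a compact parameter set, the proof yields an estimator that requires no estimate of the factors or of the conditional source distributions. It is root-$n$ consistent and asymptotically normal in clock and regime models with exponential moments. In tilting models it attains the rate $n^{-1/2+\epsilon}$ without moment conditions. Counterexamples show that the conditions on the factors cannot be dropped.
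\end{abstract}

\section{Introduction}

\subsection{Independent components and hidden factors}

Elliptical and independent component models generalize the multinormal in opposite ways. In the first, one radial feature is shared by all coordinates, and no axis is distinguished. In the second, nothing is shared, and the axes are identified when at most one source is Gaussian; this follows from the Darmois--Skitovich theorem (Comon 1994). Efficient estimation in the second model is well understood, through score estimation (Chen and Bickel 2006), signed ranks (Ilmonen and Paindaveine 2011) and, for asymmetric sources, ranks (Hallin and Mehta 2015).

Data often have both features: each source has its own shape, and all sources respond to something in common. Hallin and Mehta meet this situation twice. In their contamination experiments, whole observations are multiplied by a random factor. In their application, the sources are three banknote images, for which independence is not credible and demixing nevertheless succeeds. Shared volatility is also a standard objection to ICA in image modelling (Hyv\"arinen et al.\ 2001) and in macroeconometrics (Montiel Olea et al.\ 2022). In such situations it is not clear that the distribution of the data still determines a mixing matrix.

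Existing answers are of three kinds. The first assumes that the common cause is observed, or is revealed by temporal structure (Pham and Cardoso 2001; Khemakhem et al.\ 2020; H\"alv\"a and Hyv\"arinen 2020; see also Xu et al.\ 2026). The second does without such information, but takes the source vector to be a Gaussian mixture (Kivva et al.\ 2022). The third replaces independence with zero restrictions on moments or cumulants. Mesters and Zwiernik (2024) treat common variance models in that way, and Ribot et al.\ (2025) show that pairwise mean independence suffices generically. Their sources are uncorrelated, which typically fails when a hidden factor moves the means. Conditionally independent variables with nonparametric distributions are studied by Hall and Zhou (2003) and Allman et al.\ (2009), but in known coordinates.

We show here that, under analyticity, a sufficiently pervasive hidden factor is as good as an observed one for identifying the mixing matrix. The conditional source distributions form unknown exponential families, as in Khemakhem et al.\ (2020), or unknown convolution families. Finite sets of hidden regimes are a special case of both. The sources may be asymmetric and correlated.

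The proof starts from the Hessian of the log-density or of the cumulant generating function. That Hessian is diagonal under independence, a fact exploited by Yeredor (2000) and Theis (2004). With $r$ factors it is diagonal plus rank $r$, so its off-diagonal minors of order $r+1$ vanish. These are the classical constraints of factor analysis (Anderson and Rubin 1956; Drton et al.\ 2007). Our main result is that, imposed on an open set, they determine the coordinate system.

Section 2 states that result, Section 3 turns it into an estimator, and Section 4 gives counterexamples. Proofs are collected in the Appendix.

\subsection{Notation, models, and main assumptions}

Let $X=\mu+\Lambda S$, where $S=(S_1,\dots,S_k)'$ is the source vector and the $k\times k$ mixing matrix $\Lambda$ is nonsingular. A matrix is \emph{monomial} if it is the product of a permutation matrix and a nonsingular diagonal matrix. Write $\tilde\Lambda\sim\Lambda$ when $\Lambda^{-1}\tilde\Lambda$ is monomial. Identification is always understood up to that equivalence. Primes denote transposition, and dots denote derivatives of univariate functions.

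We consider source vectors for which either the log-density on $\R^k$, or the cumulant generating function near the origin, has the form
\begin{equation}\label{F}
F(x)=\sum_{j=1}^k\eta_j(x_j)+\gamma\big(R(x)\big),\qquad R(x):=\sum_{j=1}^k\rho_j(x_j)\in\R^r .
\end{equation}
Here $r\ge1$, and the functions $\eta_j$, $\rho_j=(\rho_{j1},\dots,\rho_{jr})'$ and $\gamma$ are unspecified. For log-densities, $\gamma=0$ gives the independent component model, while $\eta_j=0$ and $\rho_j(s)=s^2$ give the elliptical one.

The form (\ref{F}) arises in the following three models. In each, the sources are independent and nondegenerate given a hidden vector $T\in\R^r$ that is not concentrated on an affine hyperplane.
\begin{enumerate}
\item[(T)] \emph{Tilting.} Given $T=t$, source $j$ has density $\exp\{\eta_j(s)+t'\rho_j(s)-a_j(t)\}$ on $\R$, with $\eta_j$ and $\rho_j$ real-analytic. The log-density of $S$ is (\ref{F}), with $\gamma(z)=\log\E\exp\{T'z-\sum_ja_j(T)\}$. We assume that $\gamma$ is finite on an open set containing the range of $R$.

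\item[(C)] \emph{Clocks.} Given $T=t$, source $j$ has cumulant generating function $\eta_j+t'\rho_j$ on a fixed neighbourhood of zero. The cumulant generating function $\gamma$ of $T$ is finite near zero, and that of $S$ is then (\ref{F}). An example is $S_j=L_j(\lambda_j'T)$, where the $L_j$ are independent L\'evy processes with exponential moments, run on dependent random clocks $\lambda_j'T>0$ (Barndorff-Nielsen et al.\ 2001).

\item[(R)] \emph{Regimes.} The distribution of $S$ is a mixture of $r+1$ product distributions. Let $T$ take as values the origin and the unit vectors of $\R^r$. This is a case of (T) if the conditional densities are positive and analytic. It is a case of (C) if $S$ has a moment generating function near zero. The $\rho_{ja}$ are differences, between regimes, of log-densities or of cumulant generating functions.
\end{enumerate}

Call source $j$ \emph{rigid} unless the third derivatives of $\eta_j,\rho_{j1},\dots,\rho_{jr}$ all belong to the linear span of $\ddot\rho_{j1},\dots,\ddot\rho_{jr}$. For a source that is not rigid, $\ddot\rho_j$ solves a linear differential system with constant coefficients. Then $\eta_j$ and $\rho_j$ are exponential polynomials, as in the translation-closed exponential families of Ferguson (1962). In (T), a source is therefore rigid as soon as one of its conditional densities is logistic or has a power tail (Student, skew-$t$). In (C), it is rigid as soon as one conditional distribution is Laplace, gamma, or bounded.

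Define the \emph{curvature} of source $j$ as
$$d_j(s,t):=\ddot\eta_j(s)+t'\ddot\rho_j(s),\qquad t\in\R^r.$$
Our assumptions are the following.
\begin{enumerate}
\item[(A1)] The functions $\eta_j$ and $\rho_j$ are real-analytic on open intervals $\mathcal I_j$. With $\mathcal I:=\prod_j\mathcal I_j$, the function $\gamma$ is real-analytic on an open set containing $R(\mathcal I)$, and $\det\nabla^2\gamma(R(x))$ does not vanish identically on $\mathcal I$.

\item[(A2)] For every nonzero $a\in\R^r$, there are at least $9r+2$ rigid sources $j$ for which $a'\rho_j$ is not affine.

\item[(A3)] For $i\ne j$, the functions $d_i(x_i,t)$ and $d_j(x_j,t)$ of $(x_i,x_j,t)$ are linearly independent.
\end{enumerate}

Assumption (A1) always holds in (T) and (C), since $\nabla^2\gamma$ is the covariance matrix of $T$ under an equivalent measure. In those models no curvature vanishes identically. Hence (A3) fails exactly when two curvatures depend on $t$ only and are proportional. Equivalently, two sources are conditionally Gaussian, with variances whose ratio does not depend on $T$.

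Assumption (A2) is the pervasiveness condition. If $\rho_j=\lambda_j\psi_j$, with scalar non-affine $\psi_j$ and loadings $\lambda_j\in\R^r$ any $r$ of which are linearly independent, then $10r+1$ rigid sources suffice. Any number of further sources may be Gaussian, otherwise not rigid, or unaffected by the factors.

\section{Identifiability of the mixing matrix}

\subsection{Off-diagonal minors}

Put $t(x):=\nabla\gamma(R(x))$ and $\Gamma(x):=\nabla^2\gamma(R(x))$. Let $J(x)$ be the $r\times k$ matrix with columns $\dot\rho_j(x_j)$. The Hessian of (\ref{F}) is
\begin{equation}\label{H}
H(x)=D(x)+J(x)'\Gamma(x)J(x),\qquad D(x):=\diag\big(d_j(x_j,t(x))\big).
\end{equation}
Call a minor \emph{off-diagonal} if its row and column index sets are disjoint. By (\ref{H}), all off-diagonal minors of $H$ of order $r+1$ vanish. After a change of coordinates $x=By$, the Hessian becomes $B'HB$. The following proposition is our main result.

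\begin{proposition}\label{main}
Let (A1) and (A2) hold, and let $B$ be a nonsingular $k\times k$ matrix. Suppose that all off-diagonal minors of order $r+1$ of $B'H(x)B$ vanish for $x$ in some nonempty open subset of $\mathcal I$. Then,
\begin{enumerate}
\item[(i)] $B'D(x)B$ is diagonal for all $x\in\mathcal I$;
\item[(ii)] if (A3) also holds, $B$ is monomial.
\end{enumerate}
Moreover, under (A1) and (A2), some off-diagonal minor of $H$ of order $r$ does not vanish identically.
\end{proposition}

Part (i) removes the hidden factors from the problem. Indeed, in (T) and (C), the matrix $D$ has the form of the Hessian that would be obtained by conditioning on $T$.

\subsection{A Darmois--Skitovich theorem with hidden factors}

Proposition \ref{main} asks very little of a competing representation. In particular, the competitor need not satisfy (A1), (A2) or (A3).

\begin{corollary}\label{cor1}
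Let the log-density (respectively, the cumulant generating function) of $S$ satisfy (\ref{F}) and (A1)--(A3). Suppose that $\mu+\Lambda S$ and $\tilde\mu+\tilde\Lambda\tilde S$ have the same distribution, with $\tilde\Lambda$ nonsingular. Suppose also that the log-density (respectively, the cumulant generating function) of $\tilde S$ has the form (\ref{F}), with $\tilde r\le r$ and twice continuously differentiable ingredients. Then $\tilde r=r$ and $\tilde\Lambda\sim\Lambda$.
\end{corollary}

\begin{corollary}\label{cor2}
Consider a representation of type (T) or (C) that satisfies (A2). Its mixing matrix is identified, among representations of the same type with at most $r$ factors, if and only if no two sources are conditionally Gaussian with proportional variances.
\end{corollary}

For regimes with exponential moments, the competitors include \emph{all} mixtures of at most $r+1$ product distributions, because their components inherit exponential moments from $X$. No densities are needed in that case, and the sources may be discrete.

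\section{Estimation of the mixing matrix}

\subsection{A minimum distance estimator}

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $r$ be known. We distinguish two cases.
\begin{enumerate}
\item[(a)] $F$ is the cumulant generating function of $S$. Let $K(z)$ be the Hessian of $\log\E e^{z'X}$, and put $C:=(\Lambda')^{-1}$. Let $\Omega$ be a closed ball centred at zero such that $\E e^{z'X}$ is finite on a neighbourhood of $2\Omega$. Let $\hat K(z)$ be the Hessian of $\log(n^{-1}\sum_ie^{z'X_i})$, that is, the sample covariance matrix with weights proportional to $e^{z'X_i}$.

\item[(b)] $F$ is the log-density of $S$, and $\mathcal I=\R^k$. Let $K$ be the Hessian of the log-density of $X$, and put $C:=\Lambda$. Let $\Omega$ be any closed ball. Let $\hat K$ be the Hessian of the logarithm of a kernel density estimator, with a smooth compactly supported kernel of order $l$ and bandwidth $n^{-1/(2l+k+4)}$.
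\end{enumerate}

Rescale the sources so that $C$ has unit columns. Fix $0<\varepsilon_0<|\det C|$, and let $\mathcal C$ be the compact set of matrices $\tilde C$ with unit columns and $|\det\tilde C|\ge\varepsilon_0$. Writing $\tilde C_I$ for the columns of $\tilde C$ with indices in $I$, define $\hat C$ as a minimizer over $\mathcal C$ of
\begin{equation}\label{crit}
\sum_{\substack{|I|=|I^*|=r+1\\ I\cap I^*=\emptyset}}\ \int_\Omega\Big[\det\big(\tilde C_I'\hat K(z)\tilde C_{I^*}\big)\Big]^2\,\mathrm{d}z .
\end{equation}
This criterion involves none of the nuisances $\mu$, $\eta_j$, $\rho_j$ and $\gamma$.

\subsection{Asymptotic properties}

Let $\|\cdot\|_\infty$ denote the supremum norm over $\Omega$. The criterion (\ref{crit}) is invariant under permutations and sign changes of the columns. We apply to $\hat C$ the signed permutation that brings it closest to $C$.

\begin{proposition}\label{est}
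Let (A1)--(A3) hold. Then,
\begin{enumerate}
\item[(i)] there is a constant $c$, not depending on $n$ or on the sample, such that $\|\hat C-C\|\le c\|\hat K-K\|_\infty$ whenever $\|\hat K-K\|_\infty\le1$;
\item[(ii)] in case (a), $n^{1/2}(\hat C-C)$ is asymptotically normal with mean zero;
\item[(iii)] in case (b), for each $\epsilon>0$ and all sufficiently large $l$, $\hat C-C=O_{\rm P}(n^{-1/2+\epsilon})$.
\end{enumerate}
\end{proposition}

Thus the parametric rate survives the hidden factors in case (a), and nearly survives them, without moment conditions, in case (b). We do not claim semiparametric efficiency. Nor do we address the computational cost of minimizing (\ref{crit}), which is not convex.

\section{The role of the assumptions}\label{ex}

The first three examples have $r=1$ and satisfy (A1) and (A3). Each violates one part of (A2). Write $\mathbf 1$ for a vector of ones and $e_j$ for the unit vectors.

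\paragraph{Four sources do not suffice.} Let $k=4$, $\theta_0(s):=\sum_{n\in\mathbb Z}e^{-(s-n)^2}$ and $\theta_1(s):=\theta_0(s-\frac12)$. Consider the two-regime density proportional to
$$e^{-\|x\|^2}\Big(\prod_j\theta_0(x_j)+\prod_j\theta_1(x_j)\Big)=e^{-\|x\|^2}\sum_{z\in\mathbb Z^4\cup(\mathbb Z+\frac12)^4}e^{-\|x-z\|^2}.$$
The reflection $z\mapsto z-\frac12(\mathbf 1'z)\mathbf 1$ preserves the lattice of summation, since $\mathbf 1'z$ is an integer there. This is the symmetry behind Jacobi's four-variable theta identity. The density is therefore invariant under a non-monomial matrix, and $\Lambda$ is not identified. Yet $\rho_j=\log(\theta_1/\theta_0)$ is periodic and nonconstant. All four sources are rigid, because $\theta_0$ has complex zeros and so $\log\theta_0$ is not entire.

\paragraph{Rigidity is needed in every dimension.} For $k\ge3$ and $\bar x:=\mathbf 1'x/k$, consider the density proportional to
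$$e^{-\|x\|^2/2}\,\frac{e^{\bar x}}{\sum_je^{x_j}}=\int_0^\infty\prod_j\exp\big\{-x_j^2/2+x_j/k-te^{x_j}\big\}\,\mathrm{d}t .$$
It is of type (T), no source is conditionally Gaussian, and every $\rho_j(s)=-e^s$ is non-affine. No source is rigid. The density is invariant under the non-monomial reflection $x\mapsto x-2\bar x\mathbf 1$.

\paragraph{The factors must act nonlinearly.} Let $S=Z+T\mathbf 1$, where $T,Z_1,\dots,Z_k$ are independent, nondegenerate and non-Gaussian, with exponential moments. This is (C) with rigid sources and $\rho_j(s)=s$. We also have
$$S=(T+Z_1)\mathbf 1+\sum_{j\ge2}(Z_j-Z_1)e_j,$$
a representation with another mixing matrix and with $Z_1$ as hidden factor. This ambiguity of additive confounding is known from Hoyer et al.\ (2008).

\paragraph{The number of factors.} If $r\ge k$, every smooth positive density has the form (\ref{F}) in every coordinate system: take $\rho_j(s)=se_j$. The number of factors allowed in Corollary \ref{cor1} is therefore of the largest possible order in $k$. The constant in (A2) is presumably not optimal. For $r=1$, our results place the best threshold between 5 and 11.

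\medskip
Our results do not cover very small dimensions, such as the value $k=3$ in the experiments of Hallin and Mehta (2015). A common multiplier with finitely many values is a case of (R). A continuously distributed multiplier acting on arbitrary sources is in general not of the form (\ref{F}).

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Allman, E.S., Matias, C., and Rhodes, J.A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\item Anderson, T.W., and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.
\item Barndorff-Nielsen, O.E., Pedersen, J., and Sato, K. (2001). Multivariate subordination, self-decomposability and stability. \emph{Adv. Appl. Probab.} 33, 160--187.
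\item Chen, A., and Bickel, P.J. (2006). Efficient independent component analysis. \emph{Ann. Statist.} 34, 2825--2855.
\item Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.
\item Drton, M., Sturmfels, B., and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. \emph{Probab. Theory Related Fields} 138, 463--493.
\item Ferguson, T.S. (1962). Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.} 33, 986--1001.
\item Hall, P., and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 201--224.
\item Hallin, M., and Mehta, C. (2015). $R$-estimation for asymmetric independent component analysis. \emph{J. Amer. Statist. Assoc.} 110, 218--232. arXiv:1304.3073.
\item H\"alv\"a, H., and Hyv\"arinen, A. (2020). Hidden Markov nonlinear ICA: unsupervised learning from nonstationary time series. \emph{Proc. UAI}.
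\item Hoyer, P.O., Shimizu, S., Kerminen, A.J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Internat. J. Approx. Reason.} 49, 362--378.
\item Hyv\"arinen, A., Hoyer, P.O., and Inki, M. (2001). Topographic independent component analysis. \emph{Neural Comput.} 13, 1527--1558.
\item Ilmonen, P., and Paindaveine, D. (2011). Semiparametrically efficient inference based on signed ranks in symmetric independent component models. \emph{Ann. Statist.} 39, 2448--2476.
\item Khemakhem, I., Kingma, D.P., Monti, R.P., and Hyv\"arinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. \emph{Proc. AISTATS}.
\item Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. \emph{Proc. NeurIPS}.
\item Mesters, G., and Zwiernik, P. (2024). Non-independent components analysis. \emph{Ann. Statist.} 52. arXiv:2206.13668.
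\item Montiel Olea, J.L., Plagborg-M{\o}ller, M., and Qian, E. (2022). SVAR identification from higher moments: has the simultaneous causality problem been solved? \emph{AEA Papers and Proceedings} 112, 481--485.
\item Pham, D.-T., and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans. Signal Process.} 49, 1837--1848.
\item Ribot, \'A., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
\item Theis, F.J. (2004). A new concept for separability problems in blind source separation. \emph{Neural Comput.} 16, 1827--1850.
\item Xu, D., Parkkonen, L., Magliacane, S., and Hyv\"arinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.
\item Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing} 80, 897--902.
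\end{list}}

\appendix
\section{Appendix: Proofs}

Assumptions (A1) and (A2) are in force throughout. We use two facts without further comment. An analytic identity on an open set extends to the whole connected domain. A product of analytic functions vanishes identically only if one of the factors does.

\subsection{Anchors and free variables}

For an index set $P$, write $x_P:=(x_j)_{j\in P}$ and $\partial_P:=\prod_{j\in P}\partial/\partial x_j$, and let $J_P$ consist of the columns of $J$ in $P$. We also regard each $x_j$ as a linear form on $\R^k$. ``Independent modulo $L$'' means linearly independent in the quotient by the space of forms $L$.

Call a set $P$ of $r$ indices an \emph{anchor} if
$$\delta_P:=\partial_P\det J_P=\det\big(\ddot\rho_j(x_j)\big)_{j\in P}\not\equiv0 .$$
Call an index set $A$ \emph{$N$-pervasive} if, for every $a\neq0$, the function $a'\rho_j$ is non-affine for at least $N$ indices $j\in A$. By (A2), the set $\mathcal S$ of rigid sources is $(9r+2)$-pervasive.

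\begin{lemma}\label{anchor}
Let $A$ be $(N+r)$-pervasive, and let $L$ be a space of linear forms with $\dim L\le N$. Then $A$ contains an anchor $P$ such that $x_P$ is independent modulo $L$. In particular, a $(3r+2)$-pervasive set contains three disjoint anchors avoiding any two given indices.
\end{lemma}

\begin{proof}
Suppose that $m<r$ indices have been chosen, with forms independent modulo $L$, together with points at which their vectors $\ddot\rho_j$ are linearly independent. Take $a\ne0$ orthogonal to those vectors. The span of $L$ and the chosen forms contains at most $N+r-1$ coordinate forms. Hence some $j\in A$ has $x_j$ outside that span and $a'\ddot\rho_j\not\equiv0$, and this index extends the selection.

For the last statement, apply the first one three times, with $L$ spanned by the coordinate forms to be avoided.
\end{proof}

Let $Z$ be an anchor. Then $\det J_Z\not\equiv0$, so there is a point of $\mathcal I$ at which $\det\Gamma\det J_Z\ne0$. Near that point, the inverse function theorem shows that
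$$\big((x_j)_{j\notin Z},\ t\big),\qquad t=t(x),$$
is a system of analytic coordinates, and that $\Gamma$ is a function of $t$ alone. We call these the \emph{free variables} associated with $Z$. Partial derivatives in the free variables are taken at fixed $t$.

\subsection{Consequences of a vanishing determinant}

In this subsection, $U_P$ denotes the rows in $P$ of a $k\times(r+1)$ matrix $U$, and $\mathrm I_r$ is the identity matrix.

\begin{lemma}\label{det}
Let $P,Q,Z$ be disjoint anchors. Let $U$ and $V$ be constant $k\times(r+1)$ matrices, with last columns $u$ and $v$, such that $\det(U'HV)\equiv0$ and
$$U_Z=V_Z=0,\qquad U_Q=0,\qquad V_Q=(\mathrm I_r,0).$$
\begin{enumerate}
\item[(i)] If $p\notin P\cup Q\cup Z$ is rigid and $U_{P\cup\{p\}}$ is nonsingular, then $v_p=0$.
\item[(ii)] If $U_P=(\mathrm I_r,0)$ and $v_P=0$, then $u'Dv\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
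Use the free variables associated with $Z$. By (\ref{H}),
$$U'HV=U'DV+(JU)'\,\Gamma\,JV .$$
Since $U_Z=V_Z=0$, no term with index in $Z$ appears. Since $U_Q=0$, neither $U'DV$ nor $JU$ depends on $x_Q$. Write $Q=\{q_1,\dots,q_r\}$. For $a\le r$, column $a$ of $U'HV$ depends on $x_Q$ only through the term $(JU)'\Gamma\dot\rho_{q_a}(x_{q_a})$. The last column does not depend on $x_Q$. Hence
\begin{align*}
0=\partial_Q\det(U'HV)&=\det\Big[(JU)'\Gamma\,(\ddot\rho_{q_1},\dots,\ddot\rho_{q_r}),\ \ U'Dv+(JU)'\Gamma Jv\Big]\\
&=\delta_Q\,\det\Gamma\,\det\big[U'(J',\,Dv)\big].
\end{align*}
The last determinant therefore vanishes identically. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
\sum_{|E|=r+1}\det U_E\ \det\big(\dot\rho_j(x_j)',\ v_jd_j(x_j,t)\big)_{j\in E}=0 .
\end{equation}
Only sets $E$ disjoint from $Z$ contribute. At fixed $t$, row $j$ of the second determinant depends on $x_j$ only.

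(i) Apply $\partial_{P\cup\{p\}}$ to (\ref{CB}). Only $E=P\cup\{p\}$ survives. Writing $\dot d_j$ for the derivative of $d_j$ in its first argument, we obtain
$$\det\big(\ddot\rho_j(x_j)',\ v_j\dot d_j(x_j,t)\big)_{j\in P\cup\{p\}}=0 .$$
Fix $x_P$ with $\delta_P\ne0$ and expand along row $p$. For every $t$, this expresses $v_p\dot d_p(\cdot,t)$ as a linear combination of $\ddot\rho_{p1},\dots,\ddot\rho_{pr}$. If $v_p\ne0$, the third derivatives of $\eta_p,\rho_{p1},\dots,\rho_{pr}$ would all lie in the span of those functions. That contradicts rigidity.

(ii) Apply $\partial_P$ to (\ref{CB}). The surviving sets are $E=P\cup\{j\}$ with $j\notin P$. With $j$ listed last, $\det U_E=u_j$. As $v_P=0$, the derivative of the second determinant is $\delta_Pv_jd_j$. Hence $\delta_P\sum_ju_jv_jd_j\equiv0$.
\end{proof}

Now let $B$ be as in Proposition \ref{main}, with columns $b_1,\dots,b_k$. Let $y_1,\dots,y_k$ be the linear forms defined by $x=By$. For every index set $I$, the block of $B'HB$ with rows in $I$ and columns outside $I$ has rank at most $r$ on $\mathcal I$.

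\begin{lemma}\label{key}
Let $P,Q,Z$ be disjoint anchors, and let $p\notin P\cup Q\cup Z$ be rigid. There is no index set $I$ for which both of the following hold:
\begin{enumerate}
\item[($\alpha$)] $x_{P\cup\{p\}}$ is independent modulo $\spn(y_{I^c},x_Q,x_Z)$;
\item[($\beta$)] $x_{Q\cup\{p\}}$ is independent modulo $\spn(y_I,x_Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By ($\alpha$) and duality, there is a matrix $U$ with columns in $\spn(b_i:i\in I)$ such that $U_Q=U_Z=0$ and $U_{P\cup\{p\}}=\mathrm I_{r+1}$. By ($\beta$), there is a matrix $V$ with columns in $\spn(b_i:i\notin I)$ such that $V_Z=0$ and $V_{Q\cup\{p\}}=\mathrm I_{r+1}$, the index $p$ being listed last. Then $U'HV$ has rank at most $r$, while $v_p=1$. This contradicts Lemma \ref{det}(i).
\end{proof}

\subsection{Proof of Proposition \ref{main}}

Steps 1--3 show that the two coordinate systems have many forms in common. Step 4 uses those forms to control all the others.

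\medskip\noindent\emph{Step 1: many forms agree modulo a space of small dimension.} Choose disjoint anchors $Q_0$ and $Z_0$, and put $G:=Q_0\cup Z_0$. By the exchange lemma, there is a set $I_0$ of $2r$ indices such that $(x_G,y_{I_0^c})$ is a basis of the linear forms. Put $L:=\spn(x_G,y_{I_0})$, so that $\dim L\le4r$. For $p\in\mathcal S\setminus G$, write
$$x_p=\sum_{i\notin I_0}c_{pi}\,y_i\quad\text{modulo }\spn(x_G).$$
We claim that
\begin{equation}\label{claim}
c_{pi}\ne0\quad\text{implies}\quad x_p\in L+\spn(y_i).
\end{equation}
Suppose not. By Lemma \ref{anchor} with $N=4r+2$, there is an anchor $P$ with $x_P$ independent modulo $L+\spn(y_i,x_p)$. It is disjoint from $G\cup\{p\}$. Apply Lemma \ref{key} to $P,Q_0,Z_0$, with $I^c=I_0\cup\{i\}$. Condition ($\alpha$) holds because $x_{P\cup\{p\}}$ is independent modulo $L+\spn(y_i)$. Condition ($\beta$) holds because $c_{pi}\ne0$ makes $(x_G,x_p,y_I)$ a basis. This contradiction proves (\ref{claim}).

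Call a line of the quotient by $L$ \emph{multiple} if it contains the nonzero images of at least two of the forms $y_i$, $i\notin I_0$. Each multiple line provides a nonzero combination of two such forms that lies in $L$. Distinct lines use disjoint pairs, so these combinations are linearly independent. They belong to $L\cap\spn(y_{I_0^c})$, which has dimension $\dim L-2r\le2r$. There are thus at most $2r$ multiple lines. Let $L^+$ be spanned by $L$ and one representative of each, so that $\dim L^+\le6r$.

Let $A$ be a maximal subset of $\mathcal S$ such that $x_A$ is independent modulo $L^+$. Then $|\mathcal S\setminus A|\le6r$, so $A$ is $(3r+2)$-pervasive.

For $p\in A$, the image of $x_p$ modulo $L$ is nonzero and spans a line that is not multiple. By (\ref{claim}), exactly one $c_{pi}$ is nonzero. Distinct $p\in A$ give distinct $i$, since $x_A$ is independent modulo $L$. Permuting and rescaling the columns of $B$ affects neither the hypothesis nor the conclusions. Relabelling $I_0$ accordingly, we may therefore assume that $A\cap I_0=\emptyset$ and
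\begin{equation}\label{ell}
y_j=x_j+\ell_j,\qquad \ell_j\in\spn(x_G)\subset L,\qquad j\in A .
\end{equation}

\medskip\noindent\emph{Step 2: $\ell_p\in\spn(y_{I_0})$ for every $p\in A$.} Choose disjoint anchors $P,Q,Z\subset A\setminus\{p\}$, and take $I=I_0\cup P\cup\{p\}$.

The space $\spn(y_{I^c},x_G)$ contains $x_Q$ and $x_Z$, by (\ref{ell}). Modulo that space, $x_{P\cup\{p\}}$ coincides with $y_{P\cup\{p\}}$, which is a basis of the quotient. So ($\alpha$) holds, and by Lemma \ref{key}, ($\beta$) fails. There is thus a relation
\begin{equation}\label{rel}
\sum_{j\in Q\cup\{p\}}g_jx_j=\sum_{j\in P\cup\{p\}}h_jy_j+\sum_{j\in Z}h_jx_j+w,\qquad w\in\spn(y_{I_0}),
\end{equation}
in which the $g_j$ are not all zero. Reduce it modulo $L$. As $x_A$ is independent modulo $L$, all coefficients $g_j,h_j$ vanish except $g_p=h_p\ne0$. Then (\ref{rel}) reads $g_p\ell_p=-w$, as required.

\medskip\noindent\emph{Step 3: $\ell_p=0$ for every $p\in A$.} Keep $P,Q,Z$, and now take $I=P\cup\{p\}$. By Step 2, $\spn(y_{I^c})$ contains $\ell_j$ for every $j\in A$. Hence it contains $x_Q$ and $x_Z$, and $x_{P\cup\{p\}}$ coincides with $y_{P\cup\{p\}}$ modulo it. Again ($\alpha$) holds, so ($\beta$) fails. We obtain (\ref{rel}) with $w=0$, and therefore $\ell_p=0$.

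\medskip\noindent\emph{Step 4: conclusion.} We have shown that, for $j\in A$, row $j$ of $B$ is $e_j'$. Let $i\ne i^*$ be any two indices, and choose disjoint anchors $P,Q,Z\subset A\setminus\{i,i^*\}$. The matrices
$$U=\big((b_j)_{j\in P},\,b_i\big),\qquad V=\big((b_j)_{j\in Q},\,b_{i^*}\big)$$
satisfy the conditions of Lemma \ref{det}(ii), since $\det(U'HV)$ is an off-diagonal minor of $B'HB$. Hence $b_i'Db_{i^*}\equiv0$, which proves (i).

Write $B'DB=\diag(\Delta_1,\dots,\Delta_k)$ and $W:=B^{-1}$. Then
$$d_j(x_j,t(x))\,B_{ji}=W_{ij}\,\Delta_i(x)\qquad\text{for all }i,j.$$
Suppose that column $i$ of $B$ has nonzero entries in two rows $j\ne j^*$. Then $d_j$ and $d_{j^*}$ are constant multiples of $\Delta_i$, so they are linearly dependent as functions of $x$. In the free variables associated with an anchor avoiding $j$ and $j^*$, this contradicts (A3). Each column of $B$ thus has a single nonzero entry, which proves (ii).

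Finally, for disjoint anchors $P$ and $Q$, the minor of $H$ with rows $P$ and columns $Q$ is $\det J_P\det\Gamma\det J_Q\not\equiv0$. \qed

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

Let $\tilde F$ be the function associated with $\tilde S$. For log-densities, $\tilde F(y)=F(By+x^0)$ up to a constant, with $B=\Lambda^{-1}\tilde\Lambda$ and some $x^0$. For cumulant generating functions, $\tilde F(y)=F(By)$ near zero up to a linear term, with $B=(\tilde\Lambda^{-1}\Lambda)'$.

In both cases $B'HB$ is the Hessian of $\tilde F$ on an open set. By (\ref{H}) applied to $\tilde F$, its off-diagonal blocks have rank at most $\tilde r\le r$. Proposition \ref{main}(ii) shows that $B$ is monomial, and the last statement of that proposition then gives $\tilde r=r$. This proves Corollary \ref{cor1} and the sufficiency part of Corollary \ref{cor2}.

For necessity, rescale the two conditionally Gaussian sources so that their conditional variances are equal. Any rotation of this pair preserves conditional independence. It leaves the quadratic coefficients of $\eta_j+t'\rho_j$ unchanged, and it rotates the linear coefficients, which remain affine in $t$. The result is a representation of the same type with the same $T$. A rotation by $\pi/4$ is not monomial. \qed

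\subsection{Proof of Proposition \ref{est}}

We first prove an infinitesimal version of Proposition \ref{main}.

\begin{lemma}\label{inf}
Let (A3) hold. Suppose that every off-diagonal minor of order $r+1$ of
$$(\mathrm I_k+\varepsilon M)'H(x)(\mathrm I_k+\varepsilon M)$$
has zero derivative at $\varepsilon=0$, for all $x$ in a nonempty open set. Then $M$ is diagonal.
\end{lemma}

\begin{proof}
The derivative is linear in $M$. It vanishes for diagonal $M$, which only rescales vanishing minors. We may therefore assume that $M$ has zero diagonal.

Fix $p\ne q$, and choose disjoint anchors $P,Q,Z\subset\mathcal S\setminus\{p,q\}$. Put $I=P\cup\{p\}$ and $I^*=Q\cup\{q\}$, with $p$ and $q$ listed last. Define vectors $u(x)$ and $v(x)$, supported on $I$ and $I^*$ respectively, by
$$w'u=\det\begin{pmatrix}J_I\\ w_I'\end{pmatrix},\qquad w'v=\det\begin{pmatrix}J_{I^*}\\ w_{I^*}'\end{pmatrix},\qquad w\in\R^k .$$
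Then $Ju=Jv=0$, $u_p=\det J_P$ and $v_q=\det J_Q$. For constant $w$,
\begin{equation}\label{cof}
\partial_P(w'u)=\delta_Pw_p,\qquad\partial_Q(w'v)=\delta_Qw_q .
\end{equation}

The block of $H$ with rows $I$ and columns $I^*$ is $J_I'\Gamma J_{I^*}$, and its adjugate is $(\det\Gamma)\,v_{I^*}u_I'$. The derivative of the corresponding minor is therefore $(\det\Gamma)\,u'(M'H+HM)v$. Since $Hu=Du$ and $Hv=Dv$, we get
\begin{equation}\label{lin}
\sum_{j\in I}d_ju_j(Mv)_j+\sum_{j\in I^*}d_jv_j(Mu)_j\equiv0 .
\end{equation}
Work in the free variables associated with $Z$.

Suppose first that $p$ is rigid. Neither $v$ nor $u_p$ depends on $x_p$, and the other entries of $u$ are linear in $\dot\rho_p(x_p)$. Differentiating (\ref{lin}) in $x_p$ shows that $u_p(Mv)_p\,\dot d_p(\cdot,t)$ belongs to the span of $\ddot\rho_{p1},\dots,\ddot\rho_{pr}$. By rigidity, $\dot d_p(\cdot,t)$ belongs to that span only for $t$ in a proper, possibly empty, affine subspace. Hence $(Mv)_p\equiv0$, and (\ref{cof}) gives $M_{pq}=0$. As $q$ was arbitrary, every row of $M$ with a rigid index vanishes.

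For arbitrary $p\ne q$, identity (\ref{lin}) now reduces to
$$d_pu_p(Mv)_p+d_qv_q(Mu)_q\equiv0 .$$
Applying $\partial_P\partial_Q$ gives $\delta_P\delta_Q\,(M_{pq}d_p+M_{qp}d_q)\equiv0$. By (A3), $M_{pq}=M_{qp}=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{est}]
Let $m(\tilde C,K)$ be the vector of off-diagonal minors of order $r+1$ of $\tilde C'K(\cdot)\tilde C$, viewed as an element of $L^2(\Omega)$. The criterion (\ref{crit}) is $\|m(\tilde C,\hat K)\|^2$.

In both cases (a) and (b), $K$ is analytic on a neighbourhood of $\Omega$. On an open subset of $\Omega$, the matrix $C'K(z)C$ equals $H$ evaluated at a nonsingular affine function of $z$. By (\ref{H}) and Proposition \ref{main}, the zeros of $m(\cdot,K)$ in $\mathcal C$ are exactly the signed column permutations of $C$.

Let $h\in\R^{k(k-1)}$ be a smooth local coordinate on the manifold of matrices with unit columns, vanishing at $C$. Let $\Phi_1$ and $\Phi_2$ be the derivatives of $m$ at $(C,K)$ with respect to $h$ and to its second argument. If a tangent vector $CM$ is in the kernel of $\Phi_1$, then $M$ is diagonal by Lemma \ref{inf}. The unit column constraint then forces $M=0$. So $\Phi_1$ is injective.

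(i) By this injectivity and the compactness of $\mathcal C$, there is $c_1>0$ such that $\|m(\tilde C,K)\|$ is at least $c_1$ times the distance from $\tilde C$ to the set of zeros. Since minors are polynomials,
$$\sup_{\tilde C\in\mathcal C}\|m(\tilde C,\hat K)-m(\tilde C,K)\|\le c_2\|\hat K-K\|_\infty$$
whenever $\|\hat K-K\|_\infty\le1$. Comparing the criterion at $\hat C$ and at $C$ gives
$$c_1\|\hat C-C\|\le\|m(\hat C,K)\|\le2c_2\|\hat K-K\|_\infty .$$

(ii) The functions $x\mapsto x^\nu e^{z'x}$, for multi-indices $|\nu|\le2$, are Lipschitz in $z\in\Omega$ with a square-integrable Lipschitz constant. They therefore form a Donsker class. By the delta method, $n^{1/2}(\hat K-K)$ converges in distribution, for the supremum norm, to a centred Gaussian process.

By (i), the coordinate $\hat h$ of $\hat C$ is $O_{\rm P}(n^{-1/2})$, and $\hat C$ is an interior minimizer with probability tending to one. Expanding the first-order condition yields
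$$\Phi_1^*\big(\Phi_1\hat h+\Phi_2(\hat K-K)\big)=O_{\rm P}(n^{-1}),$$
where $\Phi_1^*$ is the adjoint of $\Phi_1$. Thus
$$n^{1/2}\hat h=-(\Phi_1^*\Phi_1)^{-1}\Phi_1^*\Phi_2\,\big[n^{1/2}(\hat K-K)\big]+o_{\rm P}(1),$$
and the result follows.

(iii) The density of $X$ is smooth and positive on a neighbourhood of $\Omega$. With bandwidth $b_n$, the standard uniform bound for a kernel estimator and its derivatives up to order two gives
$$\|\hat K-K\|_\infty=O_{\rm P}\Big(b_n^{\,l}+\big(\log n/(nb_n^{k+4})\big)^{1/2}\Big)=O_{\rm P}\big(n^{-l/(2l+k+4)}(\log n)^{1/2}\big).$$
Since $l/(2l+k+4)\to1/2$ as $l\to\infty$, the result follows from (i).
\end{proof}

\end{document}
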